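# Estimation of a multivariate log-concave density from binned observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a log-concave density on $\mathbb R^d$, $d\ge2$, of standardized location and scale, from $n$ observations binned into cubes of side $\delta\in[1/n,1]$. All rates refer to the minimax squared Hellinger risk in fixed dimension, and hold up to powers of $\log n$.

For a fixed grid the rate is $n^{-2/(d+1)}+\delta$. If each observation is binned on its own randomly shifted grid, the rate improves to
$$r=n^{-2/(d+1)}+(\delta^d/n)^{2/(3d+1)}.$$
Detail much finer than a bin can also be recovered from a single grid, provided its position and orientation are random. For $d=2$ and $d=3$ the rate is then $r+\delta^{2d/(d+1)}$. For $d\ge4$ this remains a lower bound, and we prove the upper bound $r+\delta^{(d+3)/(d+1)}$.

One construction attains all the upper bounds: the normalized lower envelope of a confidence set. It is log-concave and has no smoothing parameter. We do not give an efficient algorithm for it.

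## 1 Introduction

### 1.1 Motivation

The theory of multivariate log-concave density estimation assumes that observations are exact. In that case the minimax squared Hellinger risk is $n^{-2/(d+1)}$ up to a logarithmic factor, and maximum likelihood attains it (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). The lower bound comes from a layer of thickness $n^{-2/(d+1)}$ along the boundary of the support. Rounding easily blurs such a layer, so it is not clear how much of this theory applies to recorded data.

Cule (2009, Sections 2.4.2 and 3.8) raised the issue of finite precision, and proposed maximizing a likelihood in which each rounded value is weighted by its frequency. We ask what accuracy any method can achieve from such data.

One might expect an unavoidable loss of order $\delta$, since a boundary layer can hide inside one row of bins. We show that this relies on alignment between the density and the grid. The corners of a generic grid enter the layer at many different depths, and log-concavity allows the corresponding counts to be combined.

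### 1.2 Methods for binned data

For $d=1$, log-concave estimation from censored or grouped data is treated by Dümbgen, Rufibach and Schuhmacher (2014) and by Danisman, Jankowski and de Souza (2026). We know of no earlier minimax rates for the multivariate problem.

Independent random shifts of the grid are known as subtractive dither, and turn rounding into additive uniform noise (Schuchman, 1964). Inverting this noise through distribution functions is standard for smooth densities; see Groeneboom and Jongbloed (2003) and Benešová, van Es and Tegelaar (2011). Our estimator follows the confidence set approach to shape constraints of Dümbgen (2003) and Walther, Ali, Shen and Boyd (2022).

Two further ideas come from other fields. In imaging, a straight edge is tilted against the pixel grid to resolve its profile (Reichenbach, Park and Narayanswamy, 1991). In convex geometry, the exponent $2d/(d+1)$ governs the approximation of a ball by the convex hull of the lattice points it contains (Bárány and Larman, 1998).

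### 1.3 Outline

Section 2 states the main theorem and defines the estimator. Section 3 collects geometric lemmas. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Rates of convergence

### 2.1 Basic definitions

Let $\mathscr F$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$ with $f(x)\le Ae^{-|x|/A}$ for all $x$. The constant $A$ is fixed and sufficiently large in terms of $d$. The class then contains every log-concave density with mean zero and identity covariance (Kim and Samworth, 2016).

Let $X_1,\dots,X_n$ be independent with density $f\in\mathscr F$. The $k$th grid is $\Lambda_k=\delta O(\mathbb Z^d+U_k)$, with cells $p+\delta O[0,1)^d$ for $p\in\Lambda_k$. We observe $O$, each $U_k$, and the cell of $\Lambda_k$ containing $X_k$. The grids are independent of the sample, and follow one of three designs.

- **Fixed:** $O$ is the identity and every $U_k=0$.
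- **Dithered:** $O$ is the identity and the $U_k$ are independent and uniform on $[0,1)^d$.
- **Rotated:** $O$ is a uniformly random rotation, and $U_1=\dots=U_n$ is uniform on $[0,1)^d$ and independent of $O$.

With $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, the minimax risk of a design is
$$\mathcal R=\inf_{\widehat f}\sup_{f\in\mathscr F}\mathbb E\,h^2(\widehat f,f).$$
The expectation includes the randomness of the grids.

We write $\ell=\log n$, and $|S|$ for the volume of a set. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $A$.

### 2.2 Main theorem

**Theorem 2.1.** *Let $d\ge2$, $n\ge3$ and $1/n\le\delta\le1$, and put $r=n^{-2/(d+1)}+(\delta^d/n)^{2/(3d+1)}$.*

*(a) For the fixed design,*
$$n^{-2/(d+1)}+\delta\ \lesssim\ \mathcal R\ \lesssim\ \ell^C\big(n^{-2/(d+1)}+\delta\big).$$

*(b) For the dithered design,*
$$r\ \lesssim\ \mathcal R\ \lesssim\ \ell^C r.$$

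*(c) For the rotated design,*
$$r+\delta^{2d/(d+1)}\ \lesssim\ \mathcal R\ \lesssim\ \ell^C\big(r+\delta^{\min(2d,\,d+3)/(d+1)}\big).$$

The bounds in (c) match up to logarithms when $d\le3$. For $d\le6$ they also match whenever $n\le\delta^{-d}$, that is, whenever there are at least as many bins per unit volume as observations. For example, take $d=2$ and $\delta=n^{-1/2}$. The rate is $n^{-1/2}$ on a fixed grid and $n^{-4/7}$ in the other two designs, against $n^{-2/3}$ for exact data.

In the dithered design, the cell centres are a sample from the convolution of $f$ with the uniform density on $[-\delta/2,\delta/2]^d$. Part (b) is therefore also the minimax rate for log-concave uniform deconvolution. For fixed $\delta$, the maximum likelihood estimator that treats the centres as exact converges to this convolution (Cule and Samworth, 2010). If $f$ is uniform on the unit ball, its limiting loss is thus at least of order $\delta$.

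### 2.3 The estimator

Use coordinates aligned with the grid, with the origin at a grid point if there is only one grid. Let $\lambda$ be Lebesgue measure in the dithered design, and $\delta^d$ times counting measure on $\Lambda_1$ otherwise. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in the unit ball and equals 1 on the ball of radius $1/2$.

A *test* is a pair $(a,B)$ of the following form.

- The weight is $a(p)=\phi(M(p-y))$, where $|y|\le n$ and the matrices $M$ and $M^{-1}$ have operator norm at most $n^3$.
- The set $B$ is an axis-parallel box with a vertex at 0, whose side lengths are multiples of $\delta$ and at most $n$.

Let $\psi_k$ be the average of $a(p)$ over the $|B|/\delta^d$ points $p\in\Lambda_k$ with $X_k\in p+B$. This is observable, because $p+B$ is a union of cells. When the sample has density $g$, the mean of $\psi_k$ is
$$m_g=\frac1{|B|}\int a\,G_B\,d\lambda,\qquad\text{where } G_B(p)=\int_{p+B}g .$$
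In the rotated design this mean is conditional on the grid. We write $F_B$ for $G_B$ when $g=f$. If $g$ is log-concave then so is $G_B$ (Prékopa, 1973).

Choose a subfamily of at most $n^C$ tests that approximates the weight of every test to within $1/n$ in supremum norm, with the same box. Let $\bar\psi$ be $n^{-1}\sum_k\psi_k$, rounded to a multiple of $1/n$. Let $\mathscr C$ be the set of upper semicontinuous log-concave densities $g$ such that
$$\big|\bar\psi^{1/2}-m_g^{1/2}\big|\le C_0(\ell/n)^{1/2}$$
for every test in the subfamily. Our estimator is
$$\widetilde f(x)=\inf_{g\in\mathscr C}g(x),\qquad \widehat f=\widetilde f\Big/\int\widetilde f .$$
If $\mathscr C$ is empty or $\int\widetilde f=0$, we use a fixed log-concave density. In grid coordinates $\widehat f$ is a function of a statistic taking finitely many values, so it is measurable.

**Lemma 2.2.** *If $C_0=C_0(d)$ is large enough, then $f\in\mathscr C$ with probability at least $1-1/n$. On this event, for every $g\in\mathscr C$ and every test,*
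$$\Big|\int a\,(G_B-F_B)\,d\lambda\Big|\lesssim\Big(b\int aF_B\,d\lambda\Big)^{1/2}+b,\qquad b=\frac{|B|\,\ell}{n}.\tag{2.1}$$

*Proof.* The $\psi_k$ are independent (given the grid, in the rotated design) and lie in $[0,1]$. The relative entropy between Bernoulli laws with means $q$ and $m$ is at least $(\sqrt q-\sqrt m)^2$. Theorem 1 of Hoeffding (1963) and a union bound therefore give the first claim. It follows that $|m_g^{1/2}-m_f^{1/2}|\lesssim(\ell/n)^{1/2}$ for all tests, which gives (2.1). □

## 3 Technical preliminaries

In Sections 3 and 4 we may assume that $n$ is large in terms of $d$ and $A$. Write $V=-\log f$ and
$$\Delta_zW(p)=W(p+z)+W(p-z)-2W(p).$$

### 3.1 Second differences and lattice sums

**Lemma 3.1.** *Let $W$ be convex and $K$-Lipschitz on an open ball of radius $\asymp1$ in $\mathbb R^k$, $k\le d$. Its distributional Laplacian $\nu$ is a measure of mass $\lesssim K$, and*
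$$\sup_{|z|\le s}\Delta_zW(p)\lesssim s^{2-k}\,\nu\{y:|y-p|\le2s\}\tag{3.1}$$
*whenever the ball on the right lies in the domain. The set of $p$ for which the left side exceeds $ms^2$ for some such $s$ has measure $\lesssim K/m$.*

*Proof.* The mass bound is the divergence theorem. Subtract a supporting affine function, so that $W\ge0=W(p)$. The mean $\mu(s)$ of $W$ over the sphere of radius $s$ about $p$ is convex in $s$, with $\mu(0)=0$. By the sub-mean value property, $W(p+z)\le2^k\mu(2s)$ for $|z|\le s$. Also $\mu(2s)\le2s\mu'(2s-)$, and the divergence theorem now gives (3.1). The last claim is the Hardy–Littlewood maximal inequality for $\nu$. □

**Lemma 3.2.** *Consider a translate of a lattice whose dual has no nonzero vector shorter than $1/\epsilon$, where $\epsilon$ is sufficiently small in terms of $d$. Let $\lambda$ be counting measure on it, multiplied by the covolume. Let $a$ be smooth and supported in $\{|z|\le2\}$. Let $W$ be convex, with $|W|\le\omega\lesssim1$ on $\{|z|\le5\}$. Then, for every $N$,*
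$$\Big|\int ae^{-W}d\lambda-\int ae^{-W}\Big|\le C'(\epsilon^N+\omega\epsilon^2),$$
*where $C'$ depends also on $N$ and on bounds for finitely many derivatives of $a$.*

*Proof.* The dual lattice is $1/\epsilon$-separated, so Poisson summation bounds the error for the function $a$ by $C'\epsilon^N$.

It remains to treat $u=a(e^{-W}-1)$. The Voronoi cell $P$ of the lattice is symmetric, and has radius $\lesssim\epsilon$ by the transference theorem (Banaszczyk, 1993). The error for $u$ is therefore at most $\sum_p\int_P|\Delta_zu(p)|\,dz$, summed over lattice points with $|p|\le3$.

Since $W$ is $C\omega$-Lipschitz on $\{|z|\le4\}$, we have $|\Delta_zu(p)|\le C'(\omega|z|^2+\Delta_zW(p))$. Any ball of radius $C\epsilon$ contains $\lesssim\epsilon^d/|P|$ lattice points. Hence (3.1) gives
$$\sum_p\int_P\Delta_zW(p)\,dz\lesssim\epsilon^2\,\nu\{|z|<4\}\lesssim\omega\epsilon^2.\qquad□$$

### 3.2 Covering by patches

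For $x$ in the interior of the support of $f$, define the symmetric convex body
$$L(x)=\{z:\ V(x+z)\le V(x)+1,\ V(x-z)\le V(x)+1\}.$$
By convexity, $|V(x+z)-V(x)|\le s$ for $z\in sL(x)$ and $s\le1$. Let $\tau(x)$ be the smaller of the inradius of $L(x)$ and $|L(x)|^{2/(d+1)}$.

We use the following bound for Macbeath regions (Bárány and Larman, 1988; see also Bárány, 2008). For every convex body $K$ and every $s>0$,
$$\big|\{x\in K:|K\cap(2x-K)|\le s\}\big|\lesssim s^{2/(d+1)}|K|^{(d-1)/(d+1)}.\tag{3.2}$$

Given a point $x_*$, John's theorem supplies a centred ellipsoid $E$ with $E\subseteq L(x_*)\subseteq\sqrt d\,E$. We call $x_*+E/100$ a *patch*, and $\tau(x_*)$ its *thickness*.

**Lemma 3.3.** *There is a finite family of patches, depending only on $f$ and $n$, with the following properties.*

*(i) Their union has probability at least $1-\ell^C/n$ under $f$.*

*(ii) Each centre satisfies $f(x_*)\ge1/n$ and $1/n\le\tau(x_*)\lesssim\ell$.*

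*(iii) For every $t>0$, the patches of thickness at most $t$ have total volume $\lesssim\ell^Ct$.*

*Proof.* The set $\{f\ge1/(en)\}$ lies in a ball of radius $C\ell$. For $x$ in this set, let $K=\{V\le\lceil V(x)\rceil\}$. There are $\lesssim\ell$ such sets, and $x+L(x)\supseteq K\cap(2x-K)$. Apply (3.2), together with the surface area bound for the points of $K$ within distance $t$ of $\partial K$. This gives
$$|\{f\ge1/(en),\ \tau\le t\}|\lesssim\ell^Ct.\tag{3.3}$$
By (3.3) and the tail bound on $f$, the set $\Omega=\{f\ge1/n,\ \tau\ge1/n\}$ has probability at least $1-\ell^C/n$.

If $y\in x+L(x)/4$, convexity gives $L(y)\supseteq L(x)/4$. Applying this twice, we find that
$$L(x)/4\subseteq L(y)\subseteq4L(x)\qquad\text{for } y\in x+L(x)/16.\tag{3.4}$$

Put $c_*=1/(1700\sqrt d)$, and choose a maximal set of points $x_*\in\Omega$ for which the bodies $x_*+c_*L(x_*)$ are disjoint. By (3.4), the bodies $x_*+17c_*L(x_*)$ cover $\Omega$. Each of these lies in the corresponding patch. This proves (i) and (ii). Property (iii) follows from disjointness, (3.3) and (3.4). □

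### 3.3 Orthant probabilities

Fix a patch. Let $\|\cdot\|$ be the norm with unit ball $E$, and write $f_*=f(x_*)$ and $\tau=\tau(x_*)$. Let $e_1,\dots,e_d$ be the grid directions, and put $t_i=1/\|e_i\|$. Then
$$|E|\gtrsim\tau^{(d+1)/2},\qquad \tau\lesssim t_i\lesssim\ell,\qquad f\asymp f_*\ \text{ on } x_*+E.$$

Let $I\subseteq\{1,\dots,d\}$ be such that $\delta\le t_i/(4d)$ for all $i\notin I$. Define
$$Q=\prod_{i\in I}[0,\infty)\times\prod_{i\notin I}[0,\delta),\qquad B=\prod_{i\in I}[0,T_i)\times\prod_{i\notin I}[0,\delta),$$
where $T_i=\delta\lceil C_1\ell t_i/\delta\rceil$. Let $B'$ be the box obtained from $B$ by doubling each $T_i$, and put
$$\bar F=f_*\,\delta^{d-|I|}\prod_{i\in I}t_i .$$

**Lemma 3.4.** *For $C_1$ large enough, the signs of the coordinate axes can be chosen so that, for every such $I$ and all $\|p-x_*\|\le1/2$,*
$$F_B(p)\asymp F_{B'}(p)\asymp F_Q(p)\asymp\bar F,\qquad F_Q(p)-F_B(p)\le n^{-d-2}\bar F.$$

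*Proof.* Let $K=\{z:V(x_*+z)\le V(x_*)+1\}$, with polar $K^\circ$. One of the two points $\pm2\sqrt d\,t_ie_i$ lies outside $K$. Hence there is $\xi^i\in K^\circ$ whose $i$th coordinate has modulus $\gtrsim1/t_i$.

Form $\xi=\sum_i\alpha_i\xi^i\in K^\circ$, with the $\alpha_i$ independent and uniform on $[0,1/d]$. For small $c$, a union bound shows that with positive probability $|\xi_i|\ge c/t_i$ for all $i$. Fix such a $\xi$, and orient the axes so that every $\xi_i>0$.

Since $E\subseteq K$, we have $|\xi^Tz|\le\|z\|$. By convexity, $V(x_*+z)-V(x_*)$ is at least $-\|z\|$ for all $z$, and at least $\xi^Tz$ when $\xi^Tz>1$. It follows that, for $u\in Q$,
$$f(p+u)\lesssim f_*\exp\Big(-c\sum_{i\in I}u_i/t_i\Big).$$
Integrating gives the upper bounds and the tail bound. For the lower bounds, $p+u\in x_*+E$ whenever $0\le u_i\le t_i/(4d)$ for all $i$. □

We keep this orientation from now on. Put $W_I=-\log F_Q$. This function is convex, and is $C$-Lipschitz for $\|\cdot\|$ on $x_*+E/4$. The next lemma says that its curvature cannot grow by more than a constant factor as the corner of the orthant moves outwards.

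For $x$ in the patch, define
$$H_I(x)=\max\Big\{1,\ \inf_{x'}\ \sup_{0<\|z\|\le1/100}\frac{\Delta_zW_I(x')}{\|z\|^2}\Big\}.$$
The infimum is over the points $x'=x-\sum_{i\in I}\alpha_it_ie_i$ with $1/(100d)\le\alpha_i\le1/(50d)$.

**Lemma 3.5.** *Let $x_1=x+\sum_{i\in I}u_ie_i$, where $|u_i|\le t_i/(1000d)$. Then $\Delta_zW_I(x_1)\lesssim H_I(x)\|z\|^2$ for $\|z\|\le1/100$.*

*Proof.* Take any admissible $x'$. The hyperplanes through $x_1$ orthogonal to the $e_i$, $i\in I$, cut $x'+Q$ into boxes $Q_k$, one of which is $x_1+Q$.

Each $F_k(z)=\int_{Q_k+z}f$ is log-concave. As in Lemma 3.4, $F_k(z)\asymp\bar F$ for $\|z\|\le1/4$. Thus $W_k=-\log F_k$ is $C$-Lipschitz on $\{\|z\|\le1/8\}$, and
$$\Delta_zF_k(0)=-F_k(0)\,\Delta_zW_k(0)+O(\bar F\|z\|^2).$$
The same expansion holds for $\sum_kF_k(z)=F_Q(x'+z)$. Therefore
$$\sum_kF_k(0)\,\Delta_zW_k(0)=F_Q(x')\,\Delta_zW_I(x')+O(\bar F\|z\|^2).$$
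Every term on the left is nonnegative, so the claim follows. □

## 4 Performance of the estimator

### 4.1 A pointwise bound

Fix $x$ in the patch and an accuracy $\eta\in[1/n,1]$.

- Let $\rho$ be the largest number not exceeding $\sqrt\eta/(1000d)$ such that $\Delta_zV(x)\le\eta$ whenever $\|z\|\le\rho$.
- Define $\rho_i$ in the same way, but using only vectors $z$ parallel to $e_i$.

Since $V$ is $C$-Lipschitz for $\|\cdot\|$ on $x_*+E/2$, we have $\eta\lesssim\rho\le\rho_i$. The directions in which a cell is too long for a simple average are
$$I=\{i:\rho t_i<32d^2\delta\}.$$
This set satisfies the requirement of Section 3.3.

In the rotated design, we measure the fineness of the grid relative to the patch by
$$\kappa=\Big(\min_{\xi\in\delta^{-1}O\mathbb Z^d\setminus\{0\}}\ \max_{z\in E}\,\xi^Tz\Big)^{-1},$$
where $E$ is written in the original coordinates.

**Proposition 4.1.** *Suppose that $f\in\mathscr C$ and*
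$$nf_*\,\tau^{(d+1)/2}\rho^d\eta^2\Big(\frac{\rho^2\tau}{\tau+\delta}\Big)^{|I|}\ge\ell^{d+2}.\tag{4.1}$$
*If $I\ne\emptyset$, suppose also that the design is dithered, or that it is rotated and*
$$\kappa\le c_1\rho\sqrt\eta,\qquad \kappa^2H_I(x)\le\eta\prod_{i\in I}\rho_i,\tag{4.2}$$
*for a sufficiently small constant $c_1$. Then $\widetilde f(x)\ge(1-C\eta)f(x)$.*

*Proof.* We may assume that $\eta$ is small. Let $g\in\mathscr C$, and put
$$c_0=\frac1{8d},\qquad v=\rho^d|E|,\qquad \varepsilon=\eta\prod_{i\in I}\rho_i\gtrsim\eta^{d+1}.$$
Let $a_y$ be the affine image of $\phi$ supported in $y+c_0\rho E$. Throughout, $(F,G)$ denotes either $(F_B,G_B)$ or $(F_{B'},G_{B'})$.

*Step 1: sampling error.* Let $\|y-x\|\le1/50$. We have $\int a_y\,d\lambda\asymp v$. This is clear for Lebesgue measure. If $I=\emptyset$, it holds because cells have $\|\cdot\|$-diameter at most $c_0\rho/4$. Otherwise it follows from Lemma 3.2 with $W=0$.

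Hence $\int a_yF\,d\lambda\asymp v\bar F$. The quantity $b$ in (2.1) satisfies
$$\frac b{v\bar F}\lesssim\frac{\ell^{d+1}(1+\delta/\tau)^{|I|}}{nf_*\rho^d\tau^{(d+1)/2}}\le\frac{\eta^2\rho^{2|I|}}{\ell}$$
by (4.1). For large $n$, therefore,
$$\Big|\int a_y(G-F)\,d\lambda\Big|\le\tfrac12\,\eta\rho^{|I|}\int a_yF\,d\lambda.\tag{4.3}$$

*Step 2: from sums to integrals.* Suppose that $I\neq\emptyset$. Let $x_1=x+\sum_{i\in I}u_ie_i$ with $|u_i|\le\rho_it_i$. We claim that
$$\Big|\int a_y(G-F)\Big|\lesssim\varepsilon v\bar F\qquad\text{for }\|y-x_1\|\le\rho.\tag{4.4}$$
For the dithered design this follows at once from (4.3).

For the rotated design, let $l$ be an affine function supporting $W_I$ at $x_1$, and put $\omega=\min\{H_I(x)\rho^2,\rho\}$. Lemmas 3.4 and 3.5 give $|\log F+l|\lesssim\omega$ on $x_1+8\rho E$.

Consider the convex function $W=-\log G-l$. We have $\eta\rho^{|I|}\lesssim\rho^2\le\omega$. So (4.3) shows that every ball of radius $c_0\rho$ centred in $x_1+7\rho E$ contains a point where $W\le C\omega$, and a point where $W\ge-C\omega$.

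The convex hull of the points of the first kind contains $x_1+6\rho E$, so $W\le C\omega$ on that set. Given $z\in x_1+5\rho E$, choose a point $p$ of the second kind with $\|p-z\|\le c_0\rho$. Then
$$W(z)\ge2W(p)-W(2p-z)\ge-C\omega.$$
Thus $|W|\lesssim\omega$ on $x_1+5\rho E$.

Now map $x_1+\rho E$ onto the unit ball. In these coordinates $a_ye^{-l}/\bar F$ has bounded derivatives of every order. Lemma 3.2 applies to both $F$ and $G$, with $\epsilon=\kappa/\rho$. Replacing $\lambda$ by Lebesgue measure therefore changes each integral by at most
$$Cv\bar F\big\{(\kappa/\rho)^{2d+2}+\kappa^2H_I(x)\big\}\lesssim\varepsilon v\bar F,$$
where we used (4.2). This proves (4.4).

*Step 3: differencing.* Put $s_i=c_0\rho_it_i$, and define
$$B_0=\prod_{i\in I}[0,s_i)\times\prod_{i\notin I}[0,\delta),\qquad S=\operatorname{conv}\big(\rho E\cup\{\pm\rho_it_ie_i:i\in I\}\big).$$
Then $\Delta_zV(x)\le\eta$ for $z\in S$, and $c_0\rho E+B_0\subseteq S/4$. We claim that
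$$\text{for every } y\in x+S/2,\ \text{ some point of } y+S/4\ \text{ has }\ g\ge(1-C\eta)f.\tag{4.5}$$
If $I=\emptyset$, then $B=B_0$ and (4.5) follows from (4.3).

Otherwise, write $s_J=\sum_{i\in J}s_ie_i$ for $J\subseteq I$. In one variable,
$$\mathbb 1_{[0,T)}-\mathbb 1_{[s,s+T)}=\mathbb 1_{[0,s)}-\mathbb 1_{[T,T+s)}.$$
Multiplying these identities over $i\in I$, and using $s_i\le T_i$, we obtain
$$\Big|G_{B_0}(p)-\sum_{J\subseteq I}(-1)^{|J|}G_B(p+s_J)\Big|\le G_{B'}(p)-G_B(p).$$
The same inequality holds for $f$.

Integrate both inequalities against $a_y$. Each centre $y+s_J$ is covered by (4.4), and Lemma 3.4 gives $F_{B'}-F_B\lesssim\varepsilon\bar F$. Hence
$$\Big|\int a_y(G_{B_0}-F_{B_0})\Big|\lesssim\varepsilon v\bar F\asymp\eta\int a_yF_{B_0},$$
which implies (4.5).

*Step 4: concavity.* Given a direction $\theta$, apply (4.5) at a point $y$ that maximizes $\theta^Ty$ over $x+S/2$. This yields $y'\in x+S$ with $\theta^T(y'-x)>0$ and $g(y')\ge(1-C\eta)f(y')$. Since $\theta$ is arbitrary, $x$ is a convex combination of such points.

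On $x+S$, the function $V$ exceeds a supporting affine function at $x$ by at most $\eta$. Concavity of $\log g$ now gives $g(x)\ge(1-C\eta)e^{-\eta}f(x)$. □

### 4.2 Proof of the upper bounds in Theorem 2.1

We work on the event $f\in\mathscr C$, whose complement contributes at most $2/n$ to the risk. On this event $\widetilde f\le f$. Put $D=1-\widetilde f/f$ where $f>0$. Normalization at most doubles the $L_2$ distance between the square roots, so
$$h^2(\widehat f,f)\le4\int fD^2.$$

By Lemma 3.3(i), it suffices to integrate over the patches. For a given patch, let $\pi(\eta)|E|$ be the volume of the set of points at which the hypotheses of Proposition 4.1 fail. Summing over dyadic $\eta\in[1/n,1]$ gives
$$\int_{\text{patch}}fD^2\lesssim f_*|E|\Big(n^{-2}+\sum_\eta\eta^2\pi(\eta)\Big).\tag{4.6}$$

We bound separately the contribution to $\eta^2\pi(\eta)$ from each way of failing. By Lemma 3.1,
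$$|\{x\text{ in the patch}:\rho<s\}|\lesssim|E|\,s^2/\eta\qquad\text{for all } s>0.\tag{4.7}$$

*Failure of (4.1).* Put $w=\ell^3r$ and $u=Aw/f_*\ge w$. Suppose that $\tau\rho^2\ge u/\eta$. Since $\rho^2\le\eta$, we also have $\tau\ge u/\eta^2$. As $d\ge2$, it follows that
$$\tau^{(d+1)/2}\rho^d\eta^2\ge u^{(d+1)/2}\eta^{1-d/2}\ge u^{(d+1)/2}.$$

If $I\ne\emptyset$, then $\rho\tau\lesssim\delta$, and so $\rho\gtrsim u/(\eta\delta)$. Together with $\rho\gtrsim\eta$, this gives $\rho^2\gtrsim u/\delta$. Also $\rho^2\tau/\delta\ge u/\delta$.

In either case, the left side of (4.1) is at least a constant times
$$nw^{(d+1)/2}\min(1,w/\delta)^d\ge\ell^{3(d+1)/2},$$
so (4.1) holds for large $n$. By (4.7), failure of (4.1) therefore contributes $\lesssim u/\tau$ to $\eta^2\pi(\eta)$. This adds $\lesssim\ell w|E|/\tau$ to (4.6). Grouping the patches by dyadic thickness, Lemma 3.3(iii) bounds the total by $\ell^Cr$. This proves the upper bound in (b).

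*The set where $I\ne\emptyset$.* Here $\rho\lesssim\delta/\tau$, which forces $\eta\lesssim\delta/\tau$. By (4.7), the whole of this set contributes
$$\lesssim\min\{1,(\delta/\tau)^3\}\tag{4.8}$$
to $\eta^2\pi(\eta)$. Summing over patches gives $\ell^C\delta$. Now $(\delta^d/n)^{2/(3d+1)}$ is a weighted geometric mean of $\delta$ and $n^{-2/(d+1)}$. Hence $r\lesssim n^{-2/(d+1)}+\delta$, and the upper bound in (a) follows.

*Failure of (4.2).* Put $q=6/(d+1)\le2$, and suppose that $\kappa\le1$. By (4.7), failure of the first condition contributes $\lesssim\kappa^2\le\kappa^q$.

For the second condition, fix a possible value of $I$ and an index $i\in I$. We claim that, for dyadic $m\ge1$ and all $s>0$,
$$|\{x\text{ in the patch}:H_I(x)\ge m,\ \rho_i<s\}|\lesssim\frac{|E|}m\min\Big(1,\frac{s^2}\eta\Big).\tag{4.9}$$

To see this, first let $m>1$. By Lemma 3.1, the points $x'\in x_*+E/20$ at which the supremum defining $H_I$ is at least $m$ form a set of volume $\lesssim|E|/m$. Consider a line parallel to $e_i$ that meets $\{H_I\ge m\}$. Its translate by the fixed vector $-\sum_{k\in I\setminus\{i\}}t_ke_k/(100d)$ contains a segment of such points, of length $t_i/(100d)$.

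These lines therefore have transversal measure $\lesssim|E|/(mt_i)$. This bound is also true, trivially, for $m=1$. On each line, Lemma 3.1 with $k=1$ shows that the points of the patch with $\rho_i<s$ have length $\lesssim t_i\min(1,s^2/\eta)$. Fubini's theorem gives (4.9).

Suppose now that the second condition fails and $m\le H_I(x)<2m$. Then some $i\in I$ has $\rho_i<s$, where $\eta s^d=2\kappa^2m$. This requires $s\gtrsim\eta$, and hence
$$\eta s^2\lesssim(\eta s^d)^{3/(d+1)}\lesssim(\kappa^2m)^{q/2}.$$
Since $\kappa\gtrsim\delta/\ell$, the contribution to $\eta^2\pi(\eta)$ is
$$\lesssim\sum_m m^{-1}\min\{1,(\kappa^2m)^{q/2}\}\lesssim\ell\kappa^q.$$
For every value of $\kappa$, failure of (4.2) thus contributes $\lesssim\ell\min(1,\kappa)^q$.

*Averaging over the rotation.* The ellipsoid $E$ does not depend on $O$. The event $\kappa>s$ requires $Ok\in(\delta/s)E^\circ$ for some nonzero $k\in\mathbb Z^d$.

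Let $\beta(t)$ be the fraction of the sphere of radius $t$ that lies in $(\delta/s)E^\circ$. This function is nonincreasing, so comparison over dyadic shells gives
$$\mathbb P(\kappa>s)\le\sum_{k\ne0}\beta(|k|)\lesssim\int_{\mathbb R^d}\beta(|z|)\,dz\lesssim\frac{\delta^d}{s^d\,\tau^{(d+1)/2}}.$$
As $q\le d$, it follows that
$$\mathbb E\min(1,\kappa)^q\lesssim\ell\,\delta^{6/(d+1)}\tau^{-3/d}.$$

Condition (4.2) is needed only where $I\neq\emptyset$, so (4.8) also applies. Summing over patches, the expected loss due to (4.2) is at most
$$\ell^C\sup_{\tau>0}\ \min\Big\{\tau,\ \ \delta^{6/(d+1)}\tau^{1-3/d},\ \ \delta^3\tau^{-2}\Big\}.$$

For $d\le3$, the first two entries bound the supremum by $\delta^{2d/(d+1)}$. For $d\ge3$, the last two entries agree at $\tau=\delta^{d/(d+1)}$, and bound it by $\delta^{(d+3)/(d+1)}$. This proves the upper bound in (c). □

### 4.3 Smooth densities

Cule (2009, Section 5.4.2) conjectured the Hellinger rate $n^{-2/(d+4)}$ for maximum likelihood. At Gaussian densities, our estimator attains this rate up to logarithms in every dimension $d\ge2$, provided $\delta\le n^{-1/(d+4)}$.

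**Corollary 4.2.** *In the setting of Theorem 2.1, suppose that $V$ is twice continuously differentiable on $\mathbb R^d$, with Hessian of operator norm at most $A$. Then, in each design,*
$$\mathbb E\,h^2(\widehat f,f)\lesssim\ell^C\big(n^{-4/(d+4)}+\delta^4\big).$$

*Proof.* At the centre of a patch, $|\nabla V|^2\le2A(V-\inf V)\lesssim\ell$, so $\tau\gtrsim\ell^{-1/2}$. Also $\Delta_zV\lesssim\ell^2\|z\|^2$, so $\rho\gtrsim\sqrt\eta/\ell$. Hence $I=\emptyset$ and (4.1) holds whenever
$$\eta\ge\ell^C\big(\delta^2+(nf_*)^{-2/(d+4)}\big).$$
Now sum (4.6) over the patches. □

## 5 Lower bounds

We use perturbations that change the probability of a cell only if that cell has a corner in a small set. They depend on the orientation of the grid, whereas the prior must not. We therefore choose a prior that is nearly invariant under all small smooth shifts.

### 5.1 The prior

Let $w$ be small, and let $f_0$ be the density proportional to $e^{-V_0}$, where
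$$V_0(x)=\exp\{(|x|^2-1)/w\}.$$
Choose a maximal $C\sqrt w$-separated set of unit vectors $u_j$. There are $\asymp w^{-(d-1)/2}$ of them.

Near $u_j$, use coordinates $z=(z_1,z')$ given by
$$x=(1+wz_1)u_j+\sqrt w\,z',\qquad z'\in u_j^\perp.$$
Let $R_j$ be the box $z\in[-1,1]^d$. These boxes are disjoint, and $|R_j|\asymp w^{(d+1)/2}$.

On $R_j$ we have $V_0=\exp(2z_1+wz_1^2+|z'|^2)$. Thus $f_0\asymp1$ there, and the $z$-derivatives of $V_0$ are bounded. Moreover, the $z$-Hessian of $V_0$ has all eigenvalues $\gtrsim1$, uniformly in $w$.

Let $\chi$ be a smooth nonnegative function, supported inside $(-1,1)^d$ and equal to 1 on $[-1/2,1/2]^d$. Let $(\gamma_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis on $[-1,1]^d$, and put
$$\zeta_k=(1+|k|)^{-d-3}\Big(\chi\gamma_k-\chi\,\frac{\int\chi\gamma_k}{\int\chi}\Big).$$
Define
$$f_\theta=f_0+\epsilon_0\sum_k\theta_{jk}\zeta_k(z)\quad\text{on } R_j,$$
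and $f_\theta=f_0$ outside the boxes. Under the prior, the $\theta_{jk}$ are independent and uniform on $[-1,1]$.

Each perturbation has integral zero, and has $C^2$ norm $\lesssim\epsilon_0$ in $z$. For a small constant $\epsilon_0$, therefore, $f_\theta\in\mathscr F$.

### 5.2 Proof of the lower bounds in Theorem 2.1

Condition on $O$, and let $\partial_i$ denote differentiation along the $i$th grid direction. A fixed positive fraction of the $u_j$ have all their grid coordinates at least $c$. For such a $j$, put
$$\phi_j(x)=\phi(2z),\qquad b_j=\epsilon_1w^d\,\partial_1\cdots\partial_d\,\phi_j.$$

In the $z$-coordinates, $w\partial_i=u_{j,i}\,\partial/\partial z_1+O(\sqrt w)$. Hence $b_j$ has $z$-derivatives of every fixed order bounded by a constant times $\epsilon_1$. It also satisfies $\int b_j=0$ and $\int b_j^2\asymp\epsilon_1^2|R_j|$.

The Fourier coefficients of $b_j$ decay faster than any power, uniformly in $O$ and $w$. So for a small constant $\epsilon_1$ we can write
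$$b_j=\epsilon_0\sum_k\beta_k\zeta_k\qquad\text{with}\qquad\sum_k|\beta_k|\le1.$$

Let $\theta'$ be obtained from $\theta$ by adding $\beta_k$ to each $\theta_{jk}$. With prior probability at least $1/2$, all coordinates of $\theta'$ remain in $[-1,1]$. On that set the map $\theta\mapsto\theta'$ preserves prior measure, and $f_{\theta'}=f_\theta+b_j$.

Let $\mathrm{TV}$ be the total variation distance between the laws of the data under $\theta$ and $\theta'$, given $O$. For any estimator,
$$\mathbb E_\theta\int_{R_j}\big(\widehat f^{1/2}-f_\theta^{1/2}\big)^2+\mathbb E_{\theta'}\int_{R_j}\big(\widehat f^{1/2}-f_{\theta'}^{1/2}\big)^2\gtrsim(1-\mathrm{TV})\,|R_j|.$$
Average over the prior, sum over $j$, and then average over $O$. This shows that $\mathcal R\gtrsim w$, provided $\mathrm{TV}\le1/2$ for all these pairs. We verify this condition for three choices of $w$, in each case with $c$ small.

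**(i) Any design, $w=cn^{-2/(d+1)}$.** Even for exact observations, the relative entropy between the two laws is $\lesssim n|R_j|\asymp nw^{(d+1)/2}$. Pinsker's inequality gives $\mathrm{TV}\le1/2$.

**(ii) Dithered or rotated design, $w=c(\delta^d/n)^{2/(3d+1)}$.** We may assume that $w\le\delta$, since otherwise (i) gives a stronger bound.

The integral of $b_j$ over a cell equals $\epsilon_1w^d$ times the alternating sum of $\phi_j$ over the corners of that cell. It vanishes unless some corner lies in the support of $\phi_j$. If one does, the cell contains a cube of side $\asymp w$ inside $R_j$, and so has probability $\gtrsim w^d$.

Let $N_j$ be the number of grid points in $R_j$. Given the grid, the chi-squared divergence for one observation is then $\lesssim N_jw^d$. Averaging over the shift gives $\mathbb EN_j=|R_j|/\delta^d$. In both designs, the total relative entropy is therefore
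$$\lesssim nw^{(3d+1)/2}\delta^{-d},$$
and again $\mathrm{TV}\le1/2$.

**(iii) Rotated design, $w=c\delta^{2d/(d+1)}$.** If $N_j=0$, then $f_\theta$ and $f_{\theta'}$ give exactly the same probability to every cell. Hence, for every $n$,
$$\mathrm{TV}\le\mathbb P(N_j\ge1)\le|R_j|/\delta^d\le1/2.$$

It remains to obtain the term $\delta$ for the fixed design. Let $t\in[1,3]$ be the midpoint of a grid interval on the first axis, and let $f$ be uniform on $[-1,t]\times[-1,1]^{d-1}$. Obtain $g$ from $f$ by replacing the jump at $x_1=t$ with a linear decrease to zero over $[t-\delta/2,t+\delta/2]$.

Both densities lie in $\mathscr F$, and they have the same cell probabilities. Since $h^2(f,g)\ge\int_{x_1>t}g\gtrsim\delta$, we conclude that $\mathcal R\gtrsim\delta$. □

## 6 Conclusion

Up to logarithmic factors, we have found the cost of binning in every dimension $d\ge2$ for fixed and dithered grids, and in dimensions two and three for a single rotated grid.

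In the last case the rate has three terms, with distinct causes. The term $n^{-2/(d+1)}$ is present for exact data. The term $(\delta^d/n)^{2/(3d+1)}$ arises because the profile of a thin layer is seen only through the corners of cells. The term $\delta^{2d/(d+1)}$ is the thickness at which a curved layer has many pieces containing no corner at all, and it persists however large the sample.

Three questions remain open. The bounds for the rotated design do not match for all $n$ when $d\ge4$. We have not determined the powers of $\log n$. Finally, the estimator is defined by an infinite-dimensional optimization problem, and a practical algorithm with the same guarantees is still needed.
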